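# Variational Rectification without Collapse Tolerates Instance-Dependent Label Noise of Unknown Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic methods for learning with noisy labels multiply the logits by a random rectifying variable. It has been argued empirically that they work only if this variable does not collapse to a point mass. We prove a quantitative form of this claim for data that are linearly separable with margin $\gamma$.

For two classes, we show that the evidence lower bound (ELBO) of the rectified model has no bad stationary points once its prior is wide enough. Every stationary point has error at most $\eta+\varepsilon$, for every input distribution and every instance-dependent noise bounded by $\eta\le\frac12-\varepsilon$. The objective uses neither $\eta$ nor clean data. If $\sigma$ is the standard deviation of the logarithm of the rectifier, the best possible excess error at small margins is $\Theta(\min\{1,\log(1/\gamma)/\sigma\})$.

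For any number of classes, drawing the rectifier from its prior gives one convex loss that tolerates uniform noise of unknown rate, again with a matching lower bound. Thus the Long–Servedio obstruction for convex potentials disappears when the potential may depend on the margin and the target accuracy.

## 1 Introduction

Learning with noisy labels (LNL) is difficult even for linear models. Long and Servedio (2010) showed that uniform label noise can reduce the minimizer of any convex potential, including cross-entropy, to chance accuracy on separable data. Re-weighting and loss correction can repair this, but their parameters must be matched to the noise, usually by cross-validation or by meta-learning on clean data.

Variational rectification inference (VRI), proposed by Sun et al. (2026), is a probabilistic approach. It multiplies the logits by a latent variable, infers that variable from the feature and the noisy label, and derives its training objective from an ELBO. Its authors attribute robustness to the randomness of this variable, and they design the method to prevent collapse.

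Two questions remain open:

1. **Are the stationary points of a rectified objective accurate?** The convergence theorem for VRI bounds a meta-gradient and says nothing about classification error.
2. **Does randomness help, and how much is needed?** The evidence that collapse is harmful is experimental.

We answer both questions for separable data. The mechanism is that a wide prior lets the norm of the classifier act as an estimate of the noise rate. Training then tunes this estimate automatically.

The contributions are as follows.

- We give one smooth ELBO whose stationary points all have error at most $\eta+\varepsilon$ under bounded instance-dependent noise, without knowledge of $\eta$ (Theorem 1). The Gaussian–sigmoid prior of VRI suffices for rates below $1/4$, and a power prior covers rates below $1/2$.
- We show that a label-free rectifier gives a convex multiclass loss that tolerates uniform noise of unknown rate (Theorem 2).
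- We prove that stochastic gradient descent (SGD) attains the first guarantee with one rectifier sample per step (Corollary 1).
- We prove matching lower bounds that apply to every prior (Theorems 3 and 4).

Section 2 reviews earlier work. Section 3 gives the setting and the guarantees, and Section 4 analyzes collapse and states the limitations. Section 5 concludes. Proofs are in Appendix A.

## 2 Related Work

**Meta-learning.** Ren et al. (2018) and Shu et al. (2019) learn sample weights from clean meta-data. Sun et al. (2022) learn a random vector that multiplies the logits. VRI adds a variational term, motivated by the variance collapse reported by Iakovleva et al. (2020). The guarantees in this line mostly concern stationarity. Zhang et al. (2025) analyze the filtering of noisy samples, assuming that the sign of a kernel already separates the classes.

**Convex losses.** When the uniform noise rate is known, corrected losses learn separable data (Bylander, 1994; Natarajan et al., 2013). Uniform noise only rescales the least-squares solution (Manwani and Sastry, 2013), and it leaves the unhinged minimizer unchanged (van Rooyen et al., 2015). Such invariance does not imply accuracy. Long and Servedio (2022) show that the unhinged minimizer can fail even without noise. They ask which potentials combine robustness with accuracy, including in the multiclass case.

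**Instance-dependent noise.** Diakonikolas et al. (2019) achieved error $\eta+\varepsilon$ for halfspaces under bounded instance-dependent noise, also called Massart noise. They also showed that minimizing a convex margin loss cannot do so. Statistical query lower bounds indicate that efficient algorithms cannot improve on $\eta$ in general (Nasser and Tiegel, 2022). Diakonikolas et al. (2020) proved that stationary points of a sigmoid loss are accurate under regularity assumptions on the input density.

The closest results are those of Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024), which build on Chen et al. (2020). They weight a leaky-ReLU gradient by an inverse margin and obtain a certificate of suboptimality. The update of Chandrasekaran et al. is the gradient of a loss containing $\eta$, so a landscape guarantee for known $\eta$ is implicit in their work.

**Heavy-tailed links.** Averaging over a random scale produces a heavy-tailed link. Such links have been used for robustness in robit regression (Liu, 2004) and $t$-logistic regression (Ding and Vishwanathan, 2010).

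**Relations to this work.** Our proof uses the inverse-margin certificate idea just described. We show that a wide prior produces these weights by itself, for all noise rates at once, and we determine the width required. To our knowledge, no published result gives a distribution-free landscape guarantee under Massart noise for an objective independent of $\eta$. Theorems 2 and 4 give a quantitative answer to the question of Long and Servedio.

## 3 Method

### 3.1 Preliminaries

**Data.** The input $x\in\mathbb R^d$ is bounded, and its distribution is otherwise arbitrary. A binary problem with clean label $y\in\{\pm1\}$ has margin $\gamma\in(0,1]$ if some $w^*$ satisfies
$$\gamma\le y\langle w^*,x\rangle\le1\quad\text{almost surely.}$$
The observed label $\tilde y$ equals $-y$ with probability $r(x)\le\eta$, where the function $r$ is arbitrary. We write
$$\operatorname{err}(w)=\Pr[\tilde y\langle w,x\rangle\le0].$$
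When $r\equiv\eta$, the bound $\operatorname{err}(w)\le\eta+\varepsilon$ implies clean error at most $\varepsilon/(1-2\eta)$.

**Rectification.** Let $\pi(u)=1/(1+e^{-u})$. A rectifier $v\in(0,1]$ has prior $p$, and the likelihood of $\tilde y$ given $v$ is $\pi(v\tilde y\langle w,x\rangle)$. This is the VRI model with logits $(\langle w,x\rangle,0)$. The negative ELBO, optimized over the posterior of each example, is
$$\mathcal L(w)=\mathbb E_{x,\tilde y}\min_q\Big\{\mathbb E_{v\sim q}\big[-\log\pi(v\tilde y\langle w,x\rangle)\big]+D_{\rm KL}(q\|p)\Big\}.\tag{1}$$

We consider two priors of width $\sigma$:

- the **Gaussian prior** of VRI, $v=\pi(\sigma\xi)$ with $\xi\sim\mathcal N(0,1)$;
- the **power prior**, $v=U^\sigma$ with $U$ uniform on $(0,1)$.

### 3.2 Rectification with the Variational Posterior

Define
$$H(t)=\mathbb E_p\,\pi(-vt),\qquad h(t)=-H'(t).$$
For $t\ge0$, $H(t)$ is the flip probability that the model predicts at margin $t$. It decreases strictly from $1/2$ to $0$. For $t>0$, put
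$$A(t)=\frac{t\,h(t)}{1-H(t)},\qquad D(t)=\frac{t\,h(t)}{H(t)}.$$

An example with $|\langle w,x\rangle|=t$ pushes the norm of $w$ up with strength $A(t)$ if its label agrees with the prediction. Otherwise it pushes the norm down with strength $D(t)$. Since $A/(A+D)=H$, these forces balance when the error equals the predicted flip probability. The following lemma also controls examples whose margins lie at very different scales.

**Lemma 1 (Gradient certificate).** *Let $p$ be any prior, $0<\varepsilon\le1/16$, and $0\le\eta<\frac12-3\varepsilon$. Define $t_0<t_1<t_2$ by $H(t_i)=\eta+(3-i)\varepsilon$, and suppose that*
$$\Delta:=\log\frac{t_2}{t_1}\ge8\log\frac1{\gamma\varepsilon}.$$
*Put $\bar A=\sup_{t\ge t_0}A(t)$, $\underline D=\inf_{t\ge t_0}D(t)$, and $s=t_1/(\gamma\varepsilon^2)$. For every problem with margin $\gamma$ and noise at most $\eta$, and every $w$,*
$$\operatorname{err}(w)\le\frac{\bar A}{\bar A+\underline D}+\varepsilon+\frac{\langle\nabla\mathcal L(w),\,w-sw^*\rangle}{\bar A+\underline D}.$$

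*Proof.* See Appendix A.2.

If $A$ decreases and $D$ increases beyond $t_0$, the first term equals $H(t_0)=\eta+3\varepsilon$. Both priors above have this property up to a small error.

**Theorem 1 (No bad stationary points).** *Let $0<\varepsilon\le1/16$ and*
$$\sigma\ge\frac4\varepsilon\log\frac1{\gamma\varepsilon}.$$
*Take either the power prior and any $\eta\le\frac12-4\varepsilon$, or the Gaussian prior and any $\eta\le\frac14-4\varepsilon$. There are $0<\Lambda\le2\sigma$ and $0<s\le\varepsilon^{-\sigma}$ such that, for every problem with margin $\gamma$ and noise at most $\eta$,*
$$\operatorname{err}(w)\le\eta+5\varepsilon+\Lambda\,\langle\nabla\mathcal L(w),\,w-sw^*\rangle\qquad\text{for all }w\in\mathbb R^d.\tag{2}$$
*In particular, every stationary point of $\mathcal L$ has error at most $\eta+5\varepsilon$.*

*Proof.* See Appendix A.2.

The objective depends only on $\sigma$. The rate $\eta$ enters through $s$ and $\Lambda$, which appear only in the analysis. The required width is logarithmic in $1/\gamma$, so polynomial width handles exponentially small margins.

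**Two-layer networks.** The proof of (2) is pointwise in $x$, so it extends by an argument of Brutzkus et al. (2018). Let
$$f_W(x)=\sum_ja_j\max\{\langle w_j,x\rangle,\alpha\langle w_j,x\rangle\},$$
with $0<\alpha\le1$ and fixed output weights satisfying $\sum_j|a_j|=1$. Let $W^*$ have rows $\operatorname{sign}(a_j)w^*$. For any choice of slopes in $[\alpha,1]$ at the kinks,
$$\langle\nabla f_W,W\rangle=f_W,\qquad y\langle\nabla f_W,W^*\rangle\in[\alpha\gamma,1].$$
These are the only properties of the model used in the proof. Hence (2) holds for leaky-ReLU networks of any width, with $\gamma$ replaced by $\alpha\gamma$.

### 3.3 Rectification without the Posterior

Now take $q=p$, so that the rectifier sees neither the feature nor the label. There are $K\ge2$ classes, and one $v$ multiplies all the logits $Wx$. Up to normalization, the objective is
$$\mathcal L_0(W)=\frac{\mathbb E_{x,\tilde y}\,\mathbb E_{v\sim p}\,\mathrm{CE}(vWx,\tilde y)}{\mathbb E_p\,v},$$
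where CE is softmax cross-entropy. This function is convex.

Margin $\gamma$ now means that $z^*=W^*x$ satisfies $z^*_y-z^*_k\in[\gamma,1]$ for all $k\ne y$. Under uniform noise, the label is kept with probability $\beta\in(0,1)$ and is otherwise redrawn uniformly from all $K$ classes.

Let $\nu(dv)=v\,p(dv)/\mathbb E_pv$. We measure collapse by the concentration
$$Q=\sup_a\ \nu\{a\le\log v\le a+1\}.$$
A point mass has $Q=1$.

**Theorem 2 (One convex loss for unknown rates).** *For every prior, every $\beta\in(0,1)$, and every problem with margin $\gamma$, each minimizer of $\mathcal L_0$ has clean error at most*
$$\frac{5Q\log K}{\beta\gamma}.$$
*If $v=\pi(u)$ with $u\sim\mathcal N(-2\sigma^2,\sigma^2)$, then $Q\le5/\sigma$.*

*Proof.* See Appendix A.2.

For $K=2$, the loss is proportional to $\mathbb E_p\log(1+e^{-vt})$. It is smooth, convex and strictly decreasing, and it tends to zero. It is therefore a convex potential in the exact sense of Long and Servedio (2010).

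Their counterexample chooses the margin after the potential. Theorem 2 shows that the conclusion reverses when the margin is fixed first. For any $\gamma,\varepsilon,\beta_0>0$, one potential has clean error at most $\varepsilon$ for every $\beta\in[\beta_0,1)$.

### 3.4 Convergence Analysis

Inequality (2) holds at every $w$, so it is useful even when $\mathcal L$ has no stationary point. Start from $w_1=0$. At step $i$, draw a fresh example $(x,\tilde y)$ and one $v$ from the posterior that minimizes (1). Then take a gradient step on the rectified cross-entropy:
$$w_{i+1}=w_i+T^{-1/2}\,v\,\pi(-v\tilde y\langle w_i,x\rangle)\,\tilde y\,x.$$

**Corollary 1 (SGD).** *In the setting of Theorem 1, suppose that $\|x\|\le1$ and $\|w^*\|\le1$. Then*
$$\frac1T\sum_{i=1}^T\mathbb E\operatorname{err}(w_i)\le\eta+5\varepsilon+\frac{2\sigma\,\varepsilon^{-2\sigma}}{\sqrt T}.$$

*Proof.* See Appendix A.2.

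With the smallest permitted $\sigma$, the number of steps is independent of $d$ and polynomial in $1/\gamma$ for fixed $\varepsilon$. It is exponential in $1/\varepsilon$. The algorithms in Section 2 that take or search for $\eta$ remain faster.

## 4 Further Analysis

**Model collapse.** For a point-mass prior, both objectives reduce to ordinary cross-entropy. The next two results quantify the cost of partial collapse, for priors of any shape.

**Theorem 3 (Width is necessary for the ELBO).** *Let $\log v$ have standard deviation $\sigma<\infty$ under $p$. Put $\tau=\sigma+2$, and let $\gamma\le(100\tau)^{-6}$. There are $\eta<0.41$, a problem in $\mathbb R^2$ with margin $\gamma$ and noise at most $\eta$, and a stationary point $w$ of $\mathcal L$ with*
$$\operatorname{err}(w)\ge\eta+2^{-10}\min\Big\{1,\frac{\log(1/\gamma)}\tau\Big\}.$$

*Proof.* See Appendix A.2.

Under the power prior, $\log v$ has standard deviation exactly $\sigma$. For $\gamma$ in the range above, apply Theorem 1 with $\varepsilon=8\log(1/\gamma)/\sigma$ when this is at most $0.02$, and use the trivial bound otherwise. Over all priors of width $\sigma$, the best worst-case excess error for rates $\eta<0.41$ is therefore
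$$\Theta\big(\min\{1,\log(1/\gamma)/\sigma\}\big).$$

**Theorem 4 (Width is necessary for the convex loss).** *Let $K=2$ and $\gamma\le1/4$. For every prior, there are $\beta\in(0,1)$ and a problem with margin $\gamma$ on which every minimizer of $\mathcal L_0$ has clean error at least*
$$\tfrac12\min\{1,\;Q/(800\beta\gamma)\}.$$

*Proof.* See Appendix A.2.

**The role of the posterior.** Randomness alone handles uniform noise, with width proportional to $1/\gamma$. Adding the posterior handles instance-dependent noise, with width proportional to $\log(1/\gamma)$.

**Limitations.** Theorem 1 concerns two classes, a fixed prior, the exact posterior, and unit weight on the KL term. The implementation of VRI instead uses meta-learned Gaussian distributions and a smaller KL weight. We therefore analyze its variational objective, not its experimental configuration.

The landscape results concern population objectives, and the weights involved can be very large. Theorem 2 uses a shared multiplier rather than independent coordinates. Open-set noise is not covered.

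## 5 Conclusion

On separable data, the width of the rectifying variable determines the robustness that rectification can achieve. A wide prior gives a convex loss that tolerates unknown uniform noise. With the variational posterior, it gives an objective whose stationary points all tolerate unknown bounded instance-dependent noise. Neither guarantee uses clean data, and both fail under collapse. A remaining question is whether Theorem 1 holds for a restricted family of posteriors.

## Appendix A

### A.1 Derivation of the Gradient

Write $u=\tilde y\langle w,x\rangle$, and let $q^*(dv)\propto\pi(vu)\,p(dv)$. The expression minimized in (1) equals
$$-\log\mathbb E_p\pi(vu)+D_{\rm KL}(q\|q^*).$$
Its minimum is $-\log(1-H(u))$, and the derivative of this minimum in $u$ is $-\mathbb E_{q^*}[v\pi(-vu)]$.

We have $H(-t)=1-H(t)$. The function $h(t)=\mathbb E_p[v\pi'(vt)]$ is positive, even, and decreasing in $|t|$.

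Fix $x$, and write $t=y\langle w,x\rangle$, $t^*=y\langle w^*,x\rangle$, and $r=r(x)$. The conditional loss is $-(1-r)\log(1-H(t))-r\log H(t)$. Its negative derivative is
$$g=(1-r)\frac{h(t)}{1-H(t)}-r\frac{h(t)}{H(t)}=\frac{h(t)\,(H(t)-r)}{H(t)(1-H(t))}.\tag{3}$$
Since $|g|\le1$ and $x$ is bounded, we may differentiate under the expectation. This gives
$$\nabla\mathcal L(w)=-\mathbb E[g\,yx],\qquad\langle\nabla\mathcal L(w),w-sw^*\rangle=\mathbb E[g\,(st^*-t)].\tag{4}$$

### A.2 Proofs

#### Lemma 1 (Gradient certificate)

Let $\operatorname{err}_x=\Pr[\tilde y\langle w,x\rangle\le0\mid x]$. We prove the pointwise inequality
$$g\,(st^*-t)\ge\underline D\operatorname{err}_x-\bar A\,(1-\operatorname{err}_x)-\frac s{t_2}.\tag{5}$$
First note that
$$\int_{t_1}^{t_2}A(t)\frac{dt}t\ge\int_{t_1}^{t_2}h(t)\,dt=\varepsilon,\qquad\int_{t_1}^{t_2}D(t)\frac{dt}t=\log\frac{\eta+2\varepsilon}{\eta+\varepsilon}\le\log2.$$
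Thus $\bar A\ge\varepsilon/\Delta$. Since $\Delta\ge1$, we also have $\underline D\le1$.

*Case $|t|<t_0$.* Here $H(t)-r\ge3\varepsilon$. Because $h$ decreases in $|t|$,
$$h(t)\ge h(t_0)\ge\frac{H(t_0)-H(t_1)}{t_1-t_0}\ge\frac\varepsilon{t_1}.$$
By (3), $g\ge12\varepsilon^2/t_1$. Moreover, $st^*-t\ge t_1/\varepsilon^2-t_1\ge t_1/(2\varepsilon^2)$. The left side of (5) is therefore at least $6$, while the right side is at most $1$.

*Case $|t|\ge t_0$.* We have $\operatorname{err}_x=r$ if $t>0$, and $\operatorname{err}_x=1-r$ if $t<0$. In both cases, (3) gives
$$-gt=D(|t|)\operatorname{err}_x-A(|t|)(1-\operatorname{err}_x).$$
As $0<t^*\le1$, it remains to show that $g\ge-1/t_2$.

If $t\le t_2$, then $H(t)>r$, so $g>0$. If $t>t_2$, use $\pi'(u)\le e^{-u}$ and $e^{-u}/2\le\pi(-u)\le e^{-u}$ for $u\ge0$ to obtain
$$\frac{h(t)}{H(t)}\le2\,\frac{\mathbb E[ve^{-vt}]}{\mathbb E[e^{-vt}]}\le2\,\frac{\mathbb E[ve^{-vt_2}]}{\mathbb E[e^{-vt_2}]}\le\frac2{e\,t_2H(t_2)}.$$
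The middle step holds because the derivative of this ratio in $t$ is minus a variance. Since $r\le H(t_2)$, we get $g\ge-r\,h(t)/H(t)\ge-1/t_2$. This proves (5).

Finally,
$$\frac s{t_2(\bar A+\underline D)}\le\frac{\Delta e^{-\Delta}}{\gamma\varepsilon^3}\le\frac{e^{-\Delta/2}}{\gamma\varepsilon^3}\le\varepsilon.$$
Rearrange (5), take expectations, and apply (4). ∎

#### Theorem 1 (No bad stationary points)

Write $H_0=H(t_0)=\eta+3\varepsilon$, and note that $\sigma\ge11/\varepsilon$. For each prior we verify four statements:

- (a) $t\,h(t)\le1/(2\sigma)$ for $t\ge t_0$.
- (b) $\bar A/(\bar A+\underline D)\le H_0+\varepsilon$.
- (c) $\underline D\ge1/(2\sigma)$.
- (d) $t_2\le\varepsilon^{-\sigma}$.

Integrating $h$ over $[t_1,t_2]$ and using (a) gives $\Delta\ge2\varepsilon\sigma\ge8\log(1/(\gamma\varepsilon))$. Thus Lemma 1 applies, and $s\le t_2$. Statements (b)–(d) then give the theorem with $\Lambda=1/(\bar A+\underline D)$.

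*Power prior.* Put $\kappa=1/\sigma$. For $t>0$,
$$H(t)=\kappa t^{-\kappa}\int_0^t\pi(-u)u^{\kappa-1}\,du,\qquad t\,h(t)=\kappa\big(H(t)-\pi(-t)\big).\tag{6}$$
The second identity gives (a), in fact for all $t>0$. The first gives $H(t)\le\Gamma(1+\kappa)t^{-\kappa}\le t^{-\kappa}$, which implies (d).

Also $h\le\mathbb Ev/4\le\kappa/4$. Since $H_0\le\frac12-\varepsilon$,
$$\varepsilon\le\int_0^{t_0}h(t)\,dt\le\frac\kappa4+\frac\kappa2\max\{\log t_0,0\}.$$
Hence $\log t_0\ge2\varepsilon\sigma-\frac12\ge7\log(1/\varepsilon)$. For $t\ge t_0$, we have
$$H(t)\ge\pi(-1)\Pr[v\le1/t]\ge\frac1{4t},\qquad\frac{\pi(-t)}{H(t)}\le4te^{-t}\le\frac8t\le\varepsilon.$$
By (6), $\underline D\ge\kappa(1-\varepsilon)$, which gives (c). Likewise $\bar A\le\kappa H_0/(1-H_0)$. Therefore
$$\frac{\bar A}{\bar A+\underline D}\le\frac{H_0}{1-\varepsilon}\le H_0+\varepsilon,$$
which is (b).

*Gaussian prior.* Let $\varphi$ and $\bar\Phi$ denote the standard normal density and upper tail. For $t>0$, put $N(t)=\mathbb E[-\xi\,\pi(-vt)]$. Gaussian integration by parts gives
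$$N(t)=\sigma\,\mathbb E[(1-v)\,vt\,\pi'(vt)].$$
Since $u^2\pi'(u)\le1$, it follows that
$$\frac{N(t)}\sigma\le t\,h(t)\le\frac{N(t)}\sigma+\frac1t.\tag{7}$$

The ratio $N/H$ is nondecreasing. Indeed, its derivative is the covariance of $\xi$ and $v\pi(vt)$ under the density proportional to $\pi(-vt)\varphi(\xi)$, and both functions increase with $\xi$.

Put $\zeta=(\log t)/\sigma$. If $\xi\le-\zeta$, then
$$0\le1-2\pi(-vt)\le vt\le e^{\sigma(\xi+\zeta)}.$$
If $\xi>-\zeta$, then
$$0\le2\pi(-vt)\le\frac1{vt}=\frac1t+e^{-\sigma(\xi+\zeta)}.$$
Both $\varphi(\xi)$ and $|\xi|\varphi(\xi)$ are bounded by $1/2$ and have integral at most $1$. Integrating the two bounds shows that, for $t\ge\sigma^2$,
$$|2H(t)-\bar\Phi(\zeta)|\le\frac2\sigma,\qquad|2N(t)-\varphi(\zeta)|\le\frac2\sigma.\tag{8}$$
In particular,
$$2H(\sigma^2)\ge\frac12-\frac{\log\sigma+2}\sigma\ge\frac12-2\varepsilon\ge2H_0,$$
so $t_0\ge\sigma^2$.

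Because $N\le\varphi(0)/2\le0.2$, inequality (7) gives (a). Because $\bar\Phi(\zeta)\le e^{-\zeta}$ for $\zeta\ge0$, inequality (8) gives $H(\varepsilon^{-\sigma})\le\varepsilon$, and hence (d).

Let $N_0=N(t_0)$. For $\zeta\ge0$ we have $\varphi(\zeta)\ge\frac34\bar\Phi(\zeta)$. Thus (8) gives
$$2N_0\ge\frac32H_0-\frac7{2\sigma}\ge H_0.$$
By (7) and the monotonicity of $N/H$,
$$\underline D\ge\frac{N_0}{\sigma H_0}\ge\frac1{2\sigma},$$
which is (c).

Since $\varphi$ decreases on $[0,\infty)$, (8) also gives $N(t)\le N_0+2/\sigma$ for $t\ge t_0$. By (7),
$$\bar A\le\frac{N_0+3/\sigma}{\sigma(1-H_0)}.$$
Consequently,
$$\frac{\bar A}{\bar A+\underline D}\le H_0+\frac{3H_0}{\sigma N_0}\le H_0+\frac6\sigma\le H_0+\varepsilon,$$
which is (b). ∎

#### Theorem 2 (One convex loss for unknown rates)

Split $\nu=\nu_++\nu_-$ at a quantile $1/s$, dividing an atom if necessary. Choose the split so that $\nu_+$ has mass $\beta$ on $\{v\ge1/s\}$ and $\nu_-$ has mass $1-\beta$ on $\{v\le1/s\}$. Summing over unit intervals of $\log v$ gives
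$$\int v^{-1}\,d\nu_+\le2sQ,\qquad\int v\,d\nu_-\le2Q/s.\tag{9}$$

Fix $x$, and put $z=Wx$ and $P_v=\operatorname{softmax}(vz)$. Let $\mathbf e_y$ be the one-hot clean label and $\mathbf u$ the uniform probability vector. The noisy label has distribution $\beta\mathbf e_y+(1-\beta)\mathbf u$. The conditional gradient in $z$ is therefore
$$G=\int(P_v-\mathbf e_y)\,d\nu_++\int(P_v-\mathbf u)\,d\nu_-.$$

For the first integral, the entropy of $P_v$ is at most $\log K$, so $\langle P_v,z\rangle\ge\max_kz_k-(\log K)/v$. The margin assumption then gives
$$\langle P_v-\mathbf e_y,\,z-sz^*\rangle\ge-\frac{\log K}v+s\gamma\,(1-P_{v,y}).$$
If $x$ is misclassified, counting ties as errors, then $P_{v,y}\le1/2$.

For the second integral, $P_v-\mathbf u$ is the gradient of the nonnegative convex function
$$\Psi_v(z)=\frac1v\log\Big(\frac1K\sum_ke^{vz_k}\Big)-\langle\mathbf u,z\rangle.$$
The entries of $sz^*$ lie in an interval of length $s$. Convexity and Hoeffding's lemma give
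$$\langle P_v-\mathbf u,\,z-sz^*\rangle\ge-\Psi_v(sz^*)\ge-vs^2/8.$$

Combining these bounds with (9) yields
$$\langle G,z-sz^*\rangle\ge s\Big(\frac{\beta\gamma}2\,\mathbf 1[x\text{ is misclassified}]-2Q\log K-\frac Q4\Big).$$
At a minimizer, the left side has expectation zero. Since $4\log K+\frac12\le5\log K$, the error bound follows.

For the last assertion, use $\pi(u)\le e^u$ for all $u$ and $\pi(u)\ge e^u/2$ for $u\le0$. Tilting $\mathcal N(-2\sigma^2,\sigma^2)$ by $e^u$ gives $\mathcal N(-\sigma^2,\sigma^2)$. The density of $u$ under $\nu$ is therefore at most four times the density of $\mathcal N(-\sigma^2,\sigma^2)$.

On $u\le0$, the derivative of $\log\pi(u)$ is at least $1/2$. A unit interval of $\log v$ thus corresponds there to an interval of length at most $2$. Hence
$$Q\le4\big(0.8/\sigma+\bar\Phi(\sigma)\big)\le5/\sigma.\qquad∎$$

#### Corollary 1 (SGD)

By Appendix A.1, each step uses an unbiased estimate of $\nabla\mathcal L(w_i)$ whose norm is at most $1$. Expanding $\|w_{i+1}-sw^*\|^2$ and summing over $i$ gives
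$$\frac1T\sum_{i=1}^T\mathbb E\langle\nabla\mathcal L(w_i),w_i-sw^*\rangle\le\frac{s^2+1}{2\sqrt T}.$$
Now apply (2), with $\Lambda\le2\sigma$ and $s\le\varepsilon^{-\sigma}$. ∎

#### Theorem 3 (Width is necessary for the ELBO)

Both lower bounds use three points, in the spirit of Long and Servedio (2010). Given pairs $(t_i,t_i^*)$ with $t_i^*\in[\gamma,1]$, take $x_i=(t_i^*,t_i)$ and $y=1$. Put $w^*=(1,0)$ and $w=(0,1)$. With masses proportional to $m_i$, the point $w$ is stationary exactly when
$$\sum_im_ig_it_i^*=\sum_im_ig_it_i=0.\tag{10}$$

Let $Z>0$ be independent of $v$, with $\Pr[Z>a]=2\pi(-a)$, and put $X=\log Z-\log v$. The distribution function and density of $X$ are
$$F(u)=1-2H(e^u),\qquad f(u)=2e^uh(e^u)\le1.$$
The density of $Z$ is at most $1/2$, and $\mathbb EZ=2\log2$. Thus $\mathbb E\log^2Z\le1+\mathbb EZ<4$, so $X$ has standard deviation at most $\tau$. By Chebyshev's inequality, some interval $I$ of length $4\tau$ has probability at least $3/4$.

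Put $L=\frac12\log(1/\gamma)$, $n=\lceil4\tau/L\rceil\le5\tau$, and $\delta=1/(8n)$. Remove three sets from $I$:

- the points with $f(u)<1/(16\tau)$, which have mass at most $1/4$;
- the points with $F(u)<1/4$, which have mass at most $1/4$;
- the points with $F(u)-F(u-L)<\delta$, which have mass at most $1/8$.

For the last bound, divide $I$ into $n$ intervals of length at most $L$. Each contains mass at most $\delta$ of such points.

Some $u\in I$ remains. Put $a=e^u$, $b=\sqrt\gamma\,a$, and $\eta=H(a)+\delta/4$. Then
$$\eta\le\frac{13}{32},\qquad H(b)\ge\eta+\frac\delta4,\qquad\frac{h(b)}{h(a)}\le\frac{16\tau}{\sqrt\gamma}.$$

Take the following three points.

| $t_i$ | $t_i^*$ | Flip probability | $m_i$ |
|---|---|---|---|
| $b$ | $\gamma$ | $0$ | $(1-H(b))(1+\sqrt\gamma)$ |
| $-b$ | $\gamma$ | $0$ | $H(b)(1-\sqrt\gamma)$ |
| $a$ | $1$ | $\eta$ | $2\gamma h(b)/\lvert g_3\rvert$ |

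By (3), $g_1=h(b)/(1-H(b))$, $g_2=h(b)/H(b)$, and $g_3\le-\delta h(a)$. Substitution verifies (10), and $m_3\le32\tau\sqrt\gamma/\delta$.

The second point is noiseless and misclassified. Therefore
$$\operatorname{err}(w)\ge\frac{H(b)(1-\sqrt\gamma)}{1+\sqrt\gamma+m_3}\ge H(b)-\frac{17\tau\sqrt\gamma}\delta\ge\eta+\frac\delta8.$$
The last step uses $\delta\ge1/(40\tau)$ and $\sqrt\gamma\le(100\tau)^{-3}$. Finally, $\delta/8=1/(64n)$ and $n\le2\max\{1,8\tau/\log(1/\gamma)\}$, which gives the stated bound. ∎

#### Theorem 4 (Width is necessary for the convex loss)

Let $t$ be the logit of the clean class minus the other logit, and put $\psi(t)=\mathbb E_\nu\tanh(vt/2)$. The negative derivative of the conditional loss is now $g=(\beta-\psi(t))/2$.

Choose $a>0$ such that $\nu\{va\in[1/e,1]\}\ge Q/2$. For $u\in[1/e,1]$,
$$\tanh u-\tanh(u/2)=\frac{\tanh(u/2)}{\cosh u}\ge\frac1{10}.$$
Hence $\delta:=(\psi(2a)-\psi(a))/2\ge Q/40$. Set $\beta=\psi(a)+\delta\in(0,1)$.

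Take the pairs $(t,t^*)=(a,\gamma)$, $(2a,1)$, and $(-\gamma a,\gamma)$, with masses
$$m_1=\frac{3\gamma}\delta,\qquad m_2=\frac{\gamma(1+\gamma)}\delta,\qquad m_3=\frac{1-2\gamma}{\beta+\psi(\gamma a)}.$$
The corresponding values of $2g$ are $\delta$, $-\delta$, and $\beta+\psi(\gamma a)$, so (10) holds. The inputs span $\mathbb R^2$, and the loss is strictly convex in $t$. Thus every minimizer has these three logit differences.

The third point is misclassified. Since $\psi(\gamma a)\le\beta$ and $\gamma\le1/4$,
$$\frac{m_3}{m_1+m_2}\ge\frac\delta{20\beta\gamma}\ge\frac Q{800\beta\gamma}.$$
The claim follows. ∎
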